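# Message Passing Is Not Minimax Optimal for Semi-Supervised Node Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Donnat, Klopp and Schmidt-Hieber (2026) bound the prediction risk of graph neural networks when independent node features pass through an unknown polynomial graph filter and an unknown smooth readout. They ask whether spectral information can replace the receptive field size in their bound. We determine, up to logarithmic factors, how far the bound can be improved for mean aggregation and $\alpha$-Hölder readouts of $d$ variables, $\alpha>1$. Suppose that there are $n$ nodes, each labeled with probability $\pi$, and that the powers of the propagation operator have squared norm at most $\lambda$. The best worst-case rate of message passing, of any depth and however trained, is
$$(n\pi)^{-\frac{2\alpha}{2\alpha+d}}+(\lambda/n)^{\frac{2\alpha}{2\alpha+d}}.$$
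Over all predictors, the optimal exponent of $\lambda/n$ is strictly larger and equals
$$\min\Big\{\frac{2\alpha}{d+2},\ \frac{2\alpha+d}{2\alpha+2d}\Big\}.$$
Every message-passing predictor can therefore be polynomially suboptimal on data generated by two rounds of message passing. The faster rate is attained by least squares over the candidates that pass a test computed from the unlabeled training and test features.

## 1 Introduction

In semi-supervised node regression, one sees features at all $n$ nodes of a graph and responses at some of them. A graph neural network (GNN) predicts a response by combining the features near a node and applying a learned readout. When the responses are generated in this very way, one expects a well-trained GNN to be statistically optimal.

Chen, Donnat, Klopp and Schmidt-Hieber [4] study such a well-specified model, building on [13]. They measure error on a fresh draw of the features over the same graph. For an $\alpha$-Hölder readout, their Theorem 2 bounds the risk of a least-squares GNN by a multiple of
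$$\frac{m^2\log^3n}{\pi}\,n^{-\frac{2\alpha}{2\alpha+d}},\tag{1}$$
where $m$ is the receptive field size and $\pi$ is the labeling probability. The exponent of $n$ is the classical one. They give no minimax lower bound involving the graph, and they propose looking for spectral substitutes for $m$.

We use the squared operator norm $\lambda$ of mean aggregation and its powers. It is at most $m$, and it equals one on every regular graph. There are three contributions.

1. **The limit of message passing** (Theorem 1). For predictors that read only a node's own connected component, the effective sample size is $n/(\lambda+1/\pi)$. This improves (1), and the matching lower bound covers every message-passing architecture and training method.
2. **A strictly faster minimax rate** (Theorem 2). We determine the rate over all predictors. It has two regimes, and both improve on message passing in their dependence on the graph.
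3. **An explanation of the gap** (Theorem 2 and Proposition 4). Message passing attains the faster rate if the feature distribution is known. If it is unknown, the unlabeled test features are an adequate substitute. No assumption links this distribution to the regression function.

The lower bounds embed an errors-in-variables problem in an undirected graph. The faster upper bound cannot come from comparing training and test errors uniformly over the model, since that would apply to ordinary least squares. Instead, we screen candidates one at a time and compare the errors only among those that remain.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. Earlier work and all proofs are in the appendices.

*Notation.* For $u,v\in\mathbb R^n$, put $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. The usual vector norms are $|\cdot|_2$ and $|\cdot|_\infty$. If $g$ is $\mathbb R^n$-valued and $\mathbf X\sim\mu$, then $\|g\|_\mu^2=\mathbb E\|g(\mathbf X)\|_n^2$, and $\|g\|_\infty$ is the supremum over arguments and coordinates. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\alpha,d,k,K$ below.

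## 2 Statistical setting

Fix $\alpha>1$, $K>0$, and integers $d\ge1$ and $k\ge2$. Let $\mathcal G$ be a known undirected graph on $n\ge2$ nodes. Write $\widetilde{\mathbf A}$ for its adjacency matrix with self-loops and $\widetilde{\mathbf D}$ for the corresponding degree matrix. The mean aggregation operator and its filters are
$$\mathbf S=\widetilde{\mathbf D}^{-1}\widetilde{\mathbf A},\qquad \mathbf P_\theta=\sum_{j=1}^k\theta_j\mathbf S^j,\qquad\theta\in[-1,1]^k.$$
The feature matrix $\mathbf X\in[0,1]^{n\times d}$ has independent rows, with unknown law $\mu=\mu_1\otimes\dots\otimes\mu_n$. As in [4], the $\mu_i$ may differ. The responses are
$$Y_i=f_i^*(\mathbf X)+\varepsilon_i,\qquad f_i^*(x)=\varphi\big((\mathbf P_\theta x)_i\big),\tag{2}$$
with independent standard normal errors. Both $\theta$ and $\varphi$ are unknown, and $\varphi$ lies in the $\alpha$-Hölder ball of radius $K$ on $\mathbb R^d$. This is the model of [4] with an exact polynomial filter and a single Hölder readout.

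We observe $\mathbf X$ and $(Y_i)_{i\in\Omega}$, where $\Omega$ contains each node independently with probability $\pi\in[1/n,1]$. Features, errors and $\Omega$ are independent. An estimator turns these data into a map $\widetilde f:[0,1]^{n\times d}\to\mathbb R^n$. Its risk, as defined in [4], is
$$\mathcal R(\widetilde f,f^*)=\mathbb E\|\widetilde f(\mathbf X')-f^*(\mathbf X')\|_n^2,$$
where $\mathbf X'$ is an independent copy of $\mathbf X$.

We call an estimator **local** if $\widetilde f_i(x)$ depends on $x$ only through the rows in the connected component of $i$. It may depend arbitrarily on the entire graph, all training data, and independent randomness. The true regression function is local.

The graph enters the rates through
$$\lambda(\mathcal G)=\max_{1\le j\le k}\|\mathbf S^j\|_{\rm op}^2\in[1,n].$$
If all $k$-hop neighborhoods have at most $m$ nodes, then $\mathbf S^j$ has row sums one and column sums at most $m$. Hence $\lambda(\mathcal G)\le m$. Moreover, $\widetilde{\mathbf D}^{1/2}\mathbf S\widetilde{\mathbf D}^{-1/2}$ is symmetric with norm one. So $\lambda(\mathcal G)$ is also at most the largest ratio of two degrees within a component, counting self-loops.

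For $\lambda\in[1,n]$, define
$$\mathfrak R_{\rm all}=\max_{\mathcal G:\,\lambda(\mathcal G)\le\lambda}\ \inf_{\widetilde f}\ \sup_{\mu,\theta,\varphi}\mathcal R(\widetilde f,f^*).$$
Let $\mathfrak R_{\rm loc}$ be the same quantity with the infimum restricted to local estimators. Throughout,
$$\tau=\frac\lambda n,\qquad\kappa_0=\frac{2\alpha}{2\alpha+d},\qquad\kappa_1=\min\Big\{\frac{2\alpha}{d+2},\frac{2\alpha+d}{2\alpha+2d}\Big\}.$$
Since $\alpha>1$ and $(2\alpha+d)^2>2\alpha(2\alpha+2d)$, we have $\kappa_0<\kappa_1<1$.

## 3 Estimation with and without message passing

### 3.1 Convergence rate of local estimators

**Theorem 1.** *For all $n\ge2$, $\pi\in[1/n,1]$ and $\lambda\in[1,n]$,*
$$(n\pi)^{-\kappa_0}+\frac{\tau^{\kappa_0}}{\log n}\ \lesssim\ \mathfrak R_{\rm loc}\ \lesssim\ (n\pi)^{-\kappa_0}+\tau^{\kappa_0}.$$
*The upper bound is attained by least squares over a finite class of $k$-hop filters followed by a shared readout.*

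The upper bound is proved in Appendix D and the lower bound in Appendix E. For this estimator, the factor $m^2\pi^{-1}\log^3n$ in (1) becomes $(\lambda+1/\pi)^{\kappa_0}$. No message-passing method improves this worst-case bound by more than a logarithm.

### 3.2 The minimax rate

**Theorem 2.** *For all $n\ge2$, $\pi\in[1/n,1]$ and $\lambda\in[1,n]$,*
$$(n\pi)^{-\kappa_0}+\tau^{\kappa_1}\ \lesssim\ \mathfrak R_{\rm all}\ \lesssim\ (n\pi)^{-\kappa_0}+\tau^{\kappa_1}\log^4n.$$
*If $\mu$ is given to the estimator, the lower bound still holds, and a local estimator attains the upper bound.*

The proof is also in Appendices D and E. Applying this upper bound on a worst-case graph for Theorem 1 gives the separation.

**Corollary 3.** *Fix $\epsilon>0$ and suppose that $n^\epsilon/\pi\le\lambda\le n^{1-\epsilon}$. There is a graph with $\lambda(\mathcal G)\le\lambda$ on which the worst-case risk of every local estimator is at least*
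$$c\,n^{\epsilon\min\{\kappa_0,\,\kappa_1-\kappa_0\}}/\log^5n$$
*times the minimax risk on that graph.*

For example, take $\alpha=2$, $d=4$ and $\pi=1$. Up to logarithms, the rates are as follows.

| $\lambda$ | Local estimators | All estimators |
|---|---|---|
| $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{1/4}$ | $n^{-3/8}$ | $n^{-1/2}$ |
| $n^{1/2}$ | $n^{-1/4}$ | $n^{-1/3}$ |

The faster estimator rests on the following result.

**Proposition 4.** *Let $\lambda(\mathcal G)\le\lambda$ and $\delta\in[1/n,1]$. There is a finite class $\mathcal N$ of local maps, uniformly bounded by $C$, such that for every $f^*$ in (2),*
$$\log|\mathcal N|\lesssim\delta^{-d/\alpha},\qquad\min_{f\in\mathcal N}\|f-f^*\|_\infty^2\lesssim\delta^2+\tau^{\kappa_1}\log^3n.$$
*To each product law $\mu$ and feature matrix $x$ one can assign a subclass $\mathcal T_\mu(x)\subseteq\mathcal N$ with two properties.*

*(i) For each $f\in\mathcal N$, $\ \mu\{x:f\notin\mathcal T_\mu(x)\}\le1/n$.*

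*(ii) If $f,f'\in\mathcal T_\mu(x)$ and $g=f-f'$, then*
$$\Big|\|g(x)\|_n^2-\|g\|_\mu^2\Big|\le\tfrac12\|g\|_\mu^2+C\tau^{\kappa_1}\log^4n.$$

When $\mu$ is known, we use least squares over $\mathcal T_\mu(\mathbf X)$. Otherwise, on receiving the input $\mathbf X'$, we form
$$\widehat\mu=\bigotimes_{i=1}^n\tfrac12\big(\delta_{X_i}+\delta_{X_i'}\big),\qquad
\widehat f\in\mathop{\rm argmin}_{f\in\mathcal T_{\widehat\mu}(\mathbf X)\cap\mathcal T_{\widehat\mu}(\mathbf X')}\ \sum_{i\in\Omega}\big(Y_i-f_i(\mathbf X)\big)^2,\tag{3}$$
and predict $\widehat f(\mathbf X')$. If the constraint set is empty, we predict zero. The selected map is still a filter followed by a readout. The procedure is nonlocal only because its selection uses all of $\mathbf X'$.

### 3.3 The windmill example

The hard graphs are disjoint unions of windmills. Each has a central clique joined to about $\lambda$ other cliques of the same size. We choose two filters, indexed by a sign $\sigma$, so that the responses in windmill $a$ reveal at most one number beyond the features:
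$$w_a=\sigma t_a+\gamma_a.$$
Here $t_a$ is a small observed average of features in the central clique, and $\gamma_a$ is the height of a bump in the readout. At test time one must predict $w_a+\sigma(t_a'-t_a)$, which requires $\sigma$.

The bump height can be aligned with the unknown mean of $t_a$. We arrange this so that the training pairs $(t_a,w_a)$ have the same law under both signs. The difference $t_a-t_a'$ removes the unknown mean, and its covariance with $w_a$ has sign $\sigma$. A local predictor sees only one such difference, whereas a nonlocal predictor can average over all windmills.

## 4 Conclusion

The operator norm of propagation can replace the receptive field size in (1), and Theorem 1 gives the best resulting bound for message passing. Theorem 2 shows that this bound is not the statistical limit. Test features from other connected components can improve the exponent, although they are independent of the quantity being predicted.

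The results are worst-case over graphs and leave logarithmic gaps. The separating examples are disconnected, have node-dependent feature laws, and use an unknown filter with $k\ge2$. We claim no separation for identically distributed features or for a known filter, and we do not treat the compositional classes of [4]. The estimator (3) is tuned using $\alpha$, $K$ and $\pi$, and we give no efficient algorithm for it.

## Appendix A. Related works

The model, the risk and the question of spectral bounds come from [4]. Generalization bounds for GNNs, including bounds that involve the propagation operator, are surveyed in [1]. Many limitations of message passing concern functions it cannot represent [17]. Here the target is itself a message-passing function.

The closest GNN separation we know is that of Laha, Liu and Austern [9]. In a model with noisy covariates and corrupted edges, they show that attention beats graph convolution. Their comparison is between two kinds of message passing, while Theorem 1 also covers attention.

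For dependent time series, Ziemann and Tu [19] and Ziemann et al. [20] give conditions under which dependence enters the least-squares risk only through higher-order terms. The additive form of our bounds is in that spirit. Our main question is the optimal size of the dependence term and which estimators attain it.

Whether unlabeled data improve minimax rates for independent samples is studied in [6, 8, 15]. Brown [2] and Robins and Ritov [12] showed that the law of an ancillary design can matter for estimation. The mechanism in Section 3.3 adapts two classical ideas: non-identifiability in errors-in-variables regression [11], and the use of repeated measurements as instruments [7]. Conditioning on $\widehat\mu$ is the usual two-sample symmetrization. We have not found the rates of Theorem 2, the graph construction, or Proposition 4 in earlier work.

## Appendix B. Scope of the work

| Procedure | Covered by the lower bound of Theorem 1? |
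|---|---|
| The GNN classes of [4], with any operator supported on edges and self-loops | Yes |
| GCN, GraphSAGE, GIN or graph attention, of any depth | Yes |
| These with node identifiers, random features, or encodings computed from the graph | Yes |
| Ensembles of these, with any training or validation rule | Yes |
| Virtual nodes, global attention, or adaptation to all test features | No |

On each windmill, $\mathbf S$ has absolute spectral gap $1/2$. Fast mixing within components therefore does not remove the dependence on $\lambda$.

## Appendix C. Key supporting lemmas and proofs

Put $\mathbf B=\sum_{j=1}^k\mathbf S^j$. Its entries are nonnegative and $\|\mathbf B\|_{\rm op}^2\le k^2\lambda$. Call a bounded measurable map $u:[0,1]^{n\times d}\to\mathbb R^n$ **$L$-regular** if
$$|u_i(x)-u_i(y)|\le L\sum_tB_{it}\mathbb 1\{x_t\ne y_t\}\quad\text{for all }i,x,y.$$
A bounded readout that is $L$-Lipschitz for $|\cdot|_\infty$, composed with any $\mathbf P_\theta$, is $L$-regular.

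Fix a compactly supported wavelet basis on $\mathbb R^d$ of regularity greater than $\alpha$, normalized in the supremum norm. Include the scaling functions in level zero, and keep only functions whose support meets $[-k,k]^d$. We use three standard facts [5, Section 4.3].

- Level $j$ contains at most $C2^{jd}$ functions.
- A level-$j$ sum with coefficients $c_j$ has supremum norm at most $C|c_j|_\infty$ and Lipschitz constant at most $C2^j|c_j|_\infty$.
- Each $\varphi$ in the Hölder ball has a uniformly convergent expansion on $[-k,k]^d$ with $|c_j|_\infty\le C_02^{-j\alpha}$.

Let $\mathcal C_J$ be the set of arrays $c=(c_0,\dots,c_J)$ satisfying the last bound. For any array $c$, let $f_{\theta,c}$ be the filter $\mathbf P_\theta$ followed by the wavelet sum with coefficients $c$. This map is linear in $c$ and is $C\sum_j2^j|c_j|_\infty$-regular. As $\alpha>1$, all $f^*$ and all $f_{\theta,c}$ with $c\in\mathcal C_J$ are $C$-regular and bounded by $C$.

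**Lemma 5.** *Let $\delta\in[1/n,1]$ and $J\ge0$. There are $\Theta\subset[-1,1]^k$ with $|\Theta|\le(3n)^k$ and $\mathcal N\subset\Theta\times\mathcal C_J$ with $\log|\mathcal N|\lesssim\delta^{-d/\alpha}$ such that every $f^*$ satisfies*
$$\min_{(\theta,c)\in\mathcal N}\|f_{\theta,c}-f^*\|_\infty\lesssim\delta+2^{-J\alpha}.$$

*Proof.* Take a $\delta$-net $\Theta$ with at most $(3/\delta)^k$ points. Since $\varphi$ is Lipschitz and $\mathbf S$ is stochastic, rounding $\theta$ changes $f^*$ by at most $C\delta$.

Let $j_0\ge0$ be the least integer with $2^{-j_0\alpha}\le\delta$. For $j\le j_0\wedge J$, round the level-$j$ coefficients toward zero to multiples of $\delta2^{j-j_0}$. Discard the other levels. The error is at most $C(\delta+2^{-J\alpha})$. The logarithm of the number of arrays is at most $C\sum_{j\le j_0}2^{jd}(1+j_0-j)\lesssim\delta^{-d/\alpha}$. ∎

We identify members of $\mathcal N$ with the corresponding maps. The next lemma uses a standard exponential-moment argument, as in [18].

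**Lemma 6.** *Let $\mathcal V\subset[-C,C]^n$ be finite and $v^*\in[-C,C]^n$, both deterministic. If $Y=v^*+\varepsilon$ and $\widehat v$ minimizes $\sum_{i\in\Omega}(Y_i-v_i)^2$ over $\mathcal V$, then*
$$\mathbb E\|\widehat v-v^*\|_n^2\lesssim\min_{v\in\mathcal V}\|v-v^*\|_n^2+\frac{\log|\mathcal V|}{n\pi}.$$

*Proof.* Write $\Delta=v-v^*$ and $Q(v)=\sum_{i\in\Omega}(\Delta_i^2-2\varepsilon_i\Delta_i)$, so that $\widehat v$ minimizes $Q$. Since $\Delta$ is bounded,
$$\mathbb Ee^{-Q(v)/4}=\prod_i\big(1-\pi+\pi e^{-\Delta_i^2/8}\big)\le e^{-cn\pi\|\Delta\|_n^2}.$$
Thus $\mathbb E\exp\{cn\pi\|\widehat v-v^*\|_n^2-Q(\widehat v)/4\}\le|\mathcal V|$. Apply Jensen's inequality and $\mathbb EQ(\widehat v)\le n\pi\min_v\|v-v^*\|_n^2$. ∎

**Lemma 7.** *If $u$ is $L$-regular, $\mathbf X$ has independent rows and $p\ge2$, then*
$$\Big\|\,\|u(\mathbf X)\|_n-\mathbb E\|u(\mathbf X)\|_n\Big\|_{L^p}\lesssim L\sqrt{p\tau}.$$

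*Proof.* We use Talagrand's convex distance inequality [14] in the following form [10, Chapter 4]. Suppose that $F(x)-F(y)\le\sum_tb_t(x)\mathbb 1\{x_t\ne y_t\}$ for all $x,y$, where $b_t\ge0$ and $\sum_tb_t(x)^2\le V$. Then
$$\mathbb P(|F(\mathbf X)-\operatorname{med}F|\ge s)\le4e^{-s^2/(4V)}.$$

Take $F(x)=\|u(x)\|_n$ and $v=u(x)/F(x)$, with $v=0$ if $F(x)=0$. Since $F(x)-F(y)\le\langle v,u(x)-u(y)\rangle_n$, we may use $b_t(x)=(L/n)\sum_iB_{it}|v_i|$ and $V=k^2L^2\tau$. Integrating the tail bound proves the claim. ∎

The next lemma writes the fluctuation of a squared norm using a bilinear form that is not symmetric. Its first argument matters mainly through its size, and its second only through its regularity.

**Lemma 8.** *For every product law $\mu$ there is a form $R(u,v)(x)$, bilinear in $(u,v)$, such that*
$$R(u,u)(x)=\|u(x)\|_n^2-\|u\|_\mu^2\quad\text{for all }x.$$
*If $u$ is $L_u$-regular, $v$ is $L_v$-regular and $p\ge2$, then*
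$$\|R(u,v)\|_{L^p(\mu)}\lesssim\sqrt{p^3\tau}\,\big(\|u\|_\mu+L_u\sqrt{p\tau}\big)L_v.$$

*Proof.* Let $\mathbf X^{(t)}$ be $\mathbf X$ with row $t$ replaced by an independent copy. Let $\mathbb E_t$ integrate out everything except $X_1,\dots,X_t$. Define
$$R(u,v)=\sum_{t=1}^nD_t,\qquad D_t=\mathbb E_t\big\langle u(\mathbf X)+u(\mathbf X^{(t)}),\,v(\mathbf X)-v(\mathbf X^{(t)})\big\rangle_n.$$
For $u=v$ we have $D_t=(\mathbb E_t-\mathbb E_{t-1})\|u(\mathbf X)\|_n^2$, and the identity follows by telescoping.

Exchanging $X_t$ with its copy reverses the sign of the inner product. Hence $\mathbb E_{t-1}D_t=0$ for all $u,v$. With $b_t=n^{-1}\sum_iB_{it}|u_i(\mathbf X)|$,
$$|D_t|\le L_v(\mathbb E_tb_t+\mathbb E_{t-1}b_t),\qquad\sum_tb_t^2\le k^2\tau\|u(\mathbf X)\|_n^2.$$
Burkholder's inequality [3] gives $\|\sum_tD_t\|_{L^p}\le p\|\sum_tD_t^2\|_{L^{p/2}}^{1/2}$. The dual of Doob's maximal inequality states that
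$$\Big\|\sum_t\mathbb E_tz_t\Big\|_{L^q}\le q\Big\|\sum_tz_t\Big\|_{L^q}\qquad(z_t\ge0,\ q\ge1),$$
and likewise with $\mathbb E_{t-1}$. Use conditional Jensen, and then take $z_t=b_t^2$ and $q=p/2$. This yields
$$\|R(u,v)\|_{L^p}\lesssim\sqrt{p^3\tau}\,L_v\,\big\|\,\|u(\mathbf X)\|_n\big\|_{L^p}.$$
Lemma 7 bounds the last factor. ∎

## Appendix D. Proofs of the upper bounds

### D.1 Proof of Proposition 4

Set
$$p=\lceil\log(2n^3(3n)^k)\rceil,\qquad\eta=p^3\tau,\qquad\rho=\eta^{\kappa_1}.$$
If $\eta>1$, then $\tau^{\kappa_1}\log^3n\gtrsim1$ and we may take $\mathcal T_\mu(x)=\mathcal N=\{0\}$. Assume $\eta\le1$, and let $J\ge0$ be the least integer with $2^{-2J\alpha}\le\rho$. Then
$$2^{-2J\alpha}\asymp\rho,\qquad2^J\le2\eta^{-1/(d+2)},\qquad J\le\log_2n.\tag{4}$$
Take $\Theta$ and $\mathcal N$ from Lemma 5. They have the required size and approximation error.

**Step (I): A Hilbert space for each pair of filters.** Fix $\theta,\theta'\in\Theta$. Let $H$ be the vector space of pairs $a=(c,c')$ of arbitrary coefficient arrays with levels at most $J$. Write $a_j\in H$ for the level-$j$ part of $a$. Define
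$$g_a=f_{\theta,c}+f_{\theta',c'},\qquad\|a\|_*^2=\|g_a\|_\mu^2+\eta\sum_{j=0}^J4^j|a_j|_2^2,$$
and abbreviate $R(g_a,g_b)$ to $R(a,b)$. By Cauchy–Schwarz, $g_a$ is $C\sqrt{(J+1)/\eta}\,\|a\|_*$-regular. Since $J+1\lesssim p$, Lemma 8 gives
$$\|R(a,b_j)\|_{L^p}\lesssim\sqrt\eta\,\|a\|_*\,2^j|b_j|_\infty\qquad(a,b\in H).\tag{5}$$

Let $a\in\mathcal C_J^2$. We have $d+2-2\alpha\le(d+2)(1-\kappa_1)$, and the right side is positive. By (4),
$$\eta\sum_j4^j|a_j|_2^2\lesssim\eta\sum_{j\le J}2^{j(d+2)(1-\kappa_1)}\lesssim\rho.\tag{6}$$

Let $H_l$ consist of the elements supported on levels at most $l$, with $H_{-1}=\{0\}$. Let $\Pi_l$ be the orthogonal projection, for $\|\cdot\|_*$, onto $H_l\cap H_{l-1}^\perp$. These projections are mutually orthogonal and sum to the identity. The rank of $\Pi_l$ is at most $C2^{ld}$. By (4) and (6),
$$\|\Pi_la\|_*\le\Big\|\sum_{j\ge l}a_j\Big\|_*\lesssim2^{-l\alpha}+\sqrt\rho\lesssim2^{-l\alpha}\qquad(a\in\mathcal C_J^2,\ l\le J).\tag{7}$$

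**Step (II): Two seminorms.** Let $\mathcal O_l$ be an orthonormal basis of the range of $\Pi_l$. Let $\mathcal E_j$ be the set of coordinate vectors of $H$ at level $j$. For $0\le l,j\le J$, put
$$U_{lj}(a)=\Big(\sum_{e\in\mathcal O_l}R(e,a_j)^2\Big)^{1/2},\qquad V_{lj}(a)=2^{-j\alpha}\sum_{e\in\mathcal E_j}|R(\Pi_la,e)|.$$
For each $x$, both are seminorms in $a$, and $U_{lj}$ does not depend on the choice of basis. We claim that for every fixed $a\in\mathcal C_J^2$,
$$\|U_{lj}(a)\|_{L^p}\le C_1u_{lj},\qquad\|V_{lj}(a)\|_{L^p}\le C_1v_{lj},\tag{8}$$
where
$$u_{lj}=\sqrt\eta\,2^{ld/2}\,2^{j(1-\alpha)},\qquad v_{lj}=\sqrt\eta\,2^{-l\alpha}\,2^{j(1+d/2-\alpha)}.$$
The first bound follows from (5) and the triangle inequality in $L^{p/2}$. For the second, let $b=\sum_{e\in\mathcal E_j}\pm e$ with independent uniform signs. Cauchy–Schwarz and Jensen give, at each $x$,
$$V_{lj}(a)\lesssim2^{j(d/2-\alpha)}\big(\mathbb E_bR(\Pi_la,b)^2\big)^{1/2}\le2^{j(d/2-\alpha)}\big(\mathbb E_b|R(\Pi_la,b)|^p\big)^{1/p}.$$
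Integrate the $p$-th power over $x$, and use (5), (7) and $|b|_\infty=1$.

**Step (III): Screening.** Let $\mathcal T_\mu(x)$ consist of those $(\theta,c)\in\mathcal N$ for which
$$U_{lj}((c,0))(x)\le3C_1u_{lj},\qquad V_{lj}((c,0))(x)\le3C_1v_{lj}$$
for every $\theta'\in\Theta$ and all $l,j\le J$. The seminorms here are those of the pair $(\theta,\theta')$. There are at most $2n^2(3n)^k$ conditions. By (8) and Markov's inequality, each fails with probability at most $3^{-p}$. This proves (i).

Now let $(\theta,c),(\theta',c')\in\mathcal T_\mu(x)$ and $a=(c,-c')$, so that $g_a$ is their difference. Swapping the two arrays identifies the construction for $(\theta,\theta')$ with that for $(\theta',\theta)$. The screening bounds therefore hold for both $(c,0)$ and $(0,c')$. By the triangle inequality, $U_{lj}(a)\lesssim u_{lj}$ and $V_{lj}(a)\lesssim v_{lj}$ at $x$. Expanding $\Pi_la$ in $\mathcal O_l$, or $a_j$ in $\mathcal E_j$, we obtain
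$$|R(\Pi_la,a_j)(x)|\lesssim\min\big\{\|\Pi_la\|_*\,u_{lj},\ v_{lj}\big\}.\tag{9}$$

**Step (IV): One of the two bounds is small.** The weighted geometric mean
$$(u_{lj}^2)^{\frac\alpha{\alpha+d}}\,v_{lj}^{\frac d{\alpha+d}}=\eta^{\frac{2\alpha+d}{2\alpha+2d}}(2^j)^\beta,\qquad\beta=\frac{2\alpha(1-\alpha)+d(1+d/2-\alpha)}{\alpha+d},$$
does not depend on $l$ and is monotone in $2^j$. At $2^j=1$ it equals $\eta^{(2\alpha+d)/(2\alpha+2d)}$. At $2^j=\eta^{-1/(d+2)}$ it equals $\eta^{2\alpha/(d+2)}$, since both $u_{jj}^2$ and $v_{jj}$ take that value. Both endpoint values are at most $\rho$. By (4),
$$\min\{u_{lj}^2,v_{lj}\}\le C_2\rho\quad\text{for all }l,j\le J.$$

**Step (V): Summation.** Write $R(a,a)=\sum_{l,j}R(\Pi_la,a_j)$. For pairs with $u_{lj}^2\le C_2\rho$, use the first bound in (9). For fixed $l$, the $u_{lj}$ are geometric in $j$ with ratio $2^{1-\alpha}<1$. These pairs thus contribute at most
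$$C\sqrt\rho\sum_l\|\Pi_la\|_*\le C\sqrt{(J+1)\rho}\,\|a\|_*.$$
The other pairs have $v_{lj}\le C_2\rho$. For fixed $j$, the $v_{lj}$ are geometric in $l$, so these pairs contribute at most $C(J+1)\rho$.

By (6), $\|a\|_*\le\|g_a\|_\mu+C\sqrt\rho$. Hence
$$|R(a,a)(x)|\le\tfrac12\|g_a\|_\mu^2+C(J+1)\rho.$$
As $(J+1)\rho\lesssim\tau^{\kappa_1}\log^4n$, the identity in Lemma 8 proves (ii). ∎

### D.2 Upper bound in Theorem 2

Apply Proposition 4 with $\delta^2=(n\pi)^{-\kappa_0}$. Let $f^\circ\in\mathcal N$ be closest to $f^*$ in the supremum norm, and put $\Psi=\delta^2+\tau^{\kappa_1}\log^4n$. Break ties in (3) by a fixed ordering. Integrals against $\widehat\mu$ are finite sums, so the estimator is measurable.

The law of $(\mathbf X,\mathbf X')$ is invariant under exchanging any pair $X_i,X_i'$. Given $\widehat\mu$, each of $\mathbf X$ and $\mathbf X'$ therefore has law $\widehat\mu$. By (i), $f^\circ$ is feasible in (3) with probability at least $1-2/n$. The complementary event contributes at most $C/n\lesssim\Psi$ to the risk.

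Condition on a pair $(\mathbf X,\mathbf X')$ for which $f^\circ$ is feasible. The constraint set is now fixed. Lemma 6 gives
$$\mathbb E\big[\|(\widehat f-f^\circ)(\mathbf X)\|_n^2\mid\mathbf X,\mathbf X'\big]\lesssim\|f^\circ-f^*\|_\infty^2+\frac{\delta^{-d/\alpha}}{n\pi}\lesssim\Psi.$$
Apply (ii) to $g=\widehat f-f^\circ$, first at $\mathbf X'$ and then at $\mathbf X$:
$$\|g(\mathbf X')\|_n^2\le\tfrac32\|g\|_{\widehat\mu}^2+C\Psi\le3\|g(\mathbf X)\|_n^2+C\Psi.$$
The risk is therefore at most $C\Psi$.

If $\mu$ is known, least squares over $\mathcal T_\mu(\mathbf X)$ is local. The same argument applies, with (ii) giving $\|g\|_\mu^2\le2\|g(\mathbf X)\|_n^2+C\Psi$. ∎

### D.3 Upper bound in Theorem 1

Take $\delta^2=\max\{\tau,(n\pi)^{-1}\}^{\kappa_0}$ and $J$ with $2^{-J\alpha}\le\delta$. Let $\widehat f$ be least squares over the whole class $\mathcal N$ of Lemma 5. Put
$$W_f=\|(f-f^*)(\mathbf X')\|_n-\|(f-f^*)(\mathbf X)\|_n.$$
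Lemma 7 with $p=2\vee\log|\mathcal N|$ gives
$$\mathbb E\max_{f\in\mathcal N}W_f^2\le|\mathcal N|^{2/p}\max_f\|W_f\|_{L^p}^2\lesssim\tau\delta^{-d/\alpha}.$$
Together with Lemma 6, applied conditionally on $\mathbf X$, this yields
$$\mathcal R(\widehat f,f^*)\lesssim\delta^2+\Big(\frac1{n\pi}+\tau\Big)\delta^{-d/\alpha}\lesssim\delta^2.\qquad∎$$

## Appendix E. Proofs of the lower bounds

For an integer $D\ge1$, put $h=1/(16D)$ and $N=D^d$. Let $\Gamma$ be the set of centers of the $N$ cubes of side $h$ that tile $[1/16,1/8]^d$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$.

A sum of translates of $h^\alpha\chi(\cdot/h)$ on disjoint cubes, with coefficients in $[-1,1]$, has $\alpha$-Hölder norm at most $C$. The same holds for any other fixed smooth bump. All readouts below therefore belong to the model once the constant $c_0>0$ is small enough.

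### E.1 The term $(n\pi)^{-\kappa_0}$

This is the classical argument. Use the edgeless graph, uniform features, $\theta=(1,0,\dots,0)$ and $D=\lceil(n\pi)^{1/(2\alpha+d)}\rceil$. Consider
$$\varphi(z)=c_0h^\alpha\sum_{a\in\Gamma}\gamma_a\chi((z-a)/h),\qquad\gamma_a\in\{-1,1\}.$$
Two hypotheses that differ in one sign have Kullback–Leibler divergence at most $2c_0^2n\pi h^{2\alpha+d}\le1$. For prediction at node $i$, the other rows of $\mathbf X'$ are independent randomization. Assouad's lemma [16, Theorem 2.12] gives a worst-case risk of at least $cNh^{2\alpha+d}\asymp(n\pi)^{-\kappa_0}$.

For the remaining terms we may assume that $\lambda\ge2$ and $\tau\le\tau_0$, for any small constant $\tau_0$. Indeed, replacing $\lambda$ by $\min\{\lambda,\tau_0n\}$ shrinks the class of graphs and changes $\tau$ by a bounded factor. If the new value is below two, then $\tau\lesssim1/n$ and the bound just proved suffices.

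### E.2 Windmills, features and filters

Put $\ell=\lceil\lambda\rceil$, so that $\ell+1\le2\lambda$. A *windmill* consists of $\ell+1$ cliques of size $r$: one *core* and $\ell$ *blades*. Every core node is joined to every blade node, and there are no other edges between cliques.

Take one windmill for each $a\in\Gamma$ and leave the remaining nodes isolated. Our choices of $r$ will ensure $Nr(\ell+1)\le n$. With self-loops, the degrees in a windmill are $r(\ell+1)$ and $2r$, so $\lambda(\mathcal G)\le\lambda$.

Let $b=2\ell/(\ell+1)\in[4/3,2)$. Set $v_i=-b$ on the core and $v_i=1$ on the blades. Direct calculation gives
$$\mathbf Sv=\nu v,\qquad\nu=\frac{1-b}2\in\Big(-\frac12,-\frac16\Big].$$
The other nontrivial eigenvalues are $1/2$, from contrasts between blades, and $0$, from contrasts within cliques.

For $\sigma\in\{-1,1\}$, define the filter $\theta^\sigma$ by
$$\theta_1+\theta_2=\sigma/8,\qquad\theta_1\nu+\theta_2\nu^2=1/8,\qquad\theta_j=0\quad(j>2).$$
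Then $\theta_2=(\sigma-1/\nu)/(8(1-\nu))$, so $|\theta_2|\le7/8$ and $|\theta_1|\le1$.

Let $\mathbf 1$ be the all-ones vector and $e_1$ the first coordinate vector of $\mathbb R^d$. Each core node $j$ carries a sign $\xi_j$, whose law is specified later. The features are
$$X_j=\begin{cases}\frac12\mathbf 1+a,&j\text{ in a blade of windmill }a,\\[2pt]\frac12\mathbf 1-ba+\frac{1+b}{12}\xi_je_1,&j\text{ in the core of windmill }a,\\[2pt]\frac12\mathbf 1,&j\text{ isolated}.\end{cases}$$
They lie in $[0,1]^d$. Let $\bar\xi_a$ be the average sign in core $a$, and put $t_a=\bar\xi_a/12$. Primes denote the same quantities for $\mathbf X'$.

Replacing the features in a core by their average does not change $\mathbf S\mathbf X$. After this replacement, the feature at node $i$ of windmill $a$ is $(\frac12\mathbf 1+t_ae_1)+v_i(a-t_ae_1)$. Therefore
$$Z_i:=8(\mathbf P_{\theta^\sigma}\mathbf X)_i-\tfrac\sigma2\mathbf 1=\sigma t_ae_1+v_i(a-t_ae_1).\tag{10}$$
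At isolated nodes, $Z_i=0$. We use readouts of the form $\varphi(y)=c_0\phi(8y-\frac\sigma2\mathbf 1)$, so that $f_i^*(\mathbf X)=c_0\phi(Z_i)$.

### E.3 The term $\tau^{2\alpha/(d+2)}$

Take $\sigma=-1$, independent uniform signs $\xi_j$, $D=\lfloor(512\tau)^{-1/(d+2)}\rfloor$ and $r=h^{-2}$. Then $Nr(\ell+1)\le n$, and the blades contain at least $cn$ nodes.

Put $G_a=\sqrt r\,\bar\xi_a$. By (10), the blades of windmill $a$ have $Z_i=a-hG_ae_1/6$. At core nodes, the first coordinate of $Z_i$ is at most $-b/16+(b-1)/12<0$.

Choose a smooth $\widetilde\chi$ supported in $(0,1/2)\times(-1/2,1/2)^{d-1}$ and equal to one on the segment $[1/6,1/3]e_1$. Let
$$\phi(z)=h^\alpha\sum_{a\in\Gamma}\gamma_a\widetilde\chi((z-a)/h),$$
with independent uniform signs $\gamma_a$. Core nodes and isolated nodes never meet these bumps.

With probability at least $1/2$ we have $G_a\ge0$, and then windmill $a$ misses its own bump during training. Another windmill $a'$ can enter the cube of $a$ only if $G_{a'}$ lies in a certain subset of $\{|g|\ge3\}$. These subsets are disjoint for different $a'$, and the $G_{a'}$ have a common law with mean zero and variance one. By Chebyshev's inequality, some other windmill enters with probability at most $1/9$.

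Independently, $G_a'\in[-2,-1]$ with probability at least $1/8$, by the central limit theorem and the smallness of $\tau_0$. So with probability at least $(1/2-1/9)/8$, no training point meets bump $a$, while $f_i^*(\mathbf X')=c_0h^\alpha\gamma_a$ on all blades of windmill $a$.

On this event, $\gamma_a$ is uniform given the training data and $\mathbf X'$. The Bayes risk is therefore at least $ch^{2\alpha}\asymp\tau^{2\alpha/(d+2)}$.

### E.4 Reduction to testing the filter

For the last two bounds, take $r=\lfloor1/(2N\tau)\rfloor$, which ensures $Nr(\ell+1)\le n$. In both cases $N\tau$ will be small, so $r\ge1/(4N\tau)$. Define
$$\phi(z)=z_1\chi(z/2)+\sum_{a\in\Gamma}\gamma_a\Big[\chi\Big(\frac{z-a}h\Big)+\chi\Big(\frac{z+ba}h\Big)\Big].$$
The $2N$ small bumps lie in disjoint cubes that avoid the origin. The readout is admissible when $\max_a|\gamma_a|\le h^\alpha$. If a prior draws a vector $\gamma$ violating this condition, we use the zero readout instead.

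Let
$$E=\{|\gamma_a|\le h^\alpha,\ |\bar\xi_a|\le h,\ |\bar\xi_a'|\le h\ \text{ for all }a\}.$$
On $E$, equation (10) gives $|Z_i-v_ia|_\infty\le3|t_a|\le h/4$ and $|Z_i|_\infty\le1/2$, and likewise at test time. Thus, for $i$ in windmill $a$ and $w_a:=\sigma t_a+\gamma_a$,
$$\begin{aligned}f_i^*(\mathbf X)/c_0&=v_i(a_1-t_a)+w_a,\\ f_i^*(\mathbf X')/c_0&=v_i(a_1-t_a')+w_a+\sigma(t_a'-t_a).\end{aligned}\tag{11}$$
At isolated nodes $f_i^*=0$.

Write $\xi$ for all training signs and $w=(w_a)_{a\in\Gamma}$. For unrestricted estimators, put $O_a=(\xi,w,\xi')$. For local estimators, let $O_a$ consist of $\xi$, $w$ and the test signs in core $a$ only.

**Lemma 9.** *Consider a prior on $(\sigma,\gamma,\mu)$ with $\sigma$ uniform. Suppose that $r$ exceeds a sufficiently large absolute constant and that, under the joint law of parameters and features:*

*(a) $\mathbb P(E)\ge7/8$;*

*(b) the variables $\xi_j'-\xi_j$ are i.i.d. and centered, with variance at least one;*

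*(c) for each $a$, the laws of $O_a$ given $\sigma=1$ and given $\sigma=-1$ are within total variation distance $1/4$.*

*Then every estimator of the corresponding type has Bayes risk at least $cN\tau$.*

*Proof.* Using the same errors and mask, generate auxiliary responses whose means are given by the first line of (11), whether or not $E$ holds. They equal the actual responses on $E$. Run the estimator on these responses. For $i$ in windmill $a$, put
$$\widehat w=\widetilde f_i(\mathbf X')/c_0-v_i(a_1-t_a'),\qquad\widehat\sigma=\operatorname{sign}\big((\widehat w-w_a)(t_a'-t_a)\big),$$
with $\operatorname{sign}(0)=1$. The test $\widehat\sigma$ depends only on $O_a$ and independent randomness. By (c), it errs with probability at least $3/8$. When it errs,
$$|\widehat w-w_a-\sigma(t_a'-t_a)|\ge|t_a'-t_a|.$$
By (b) and the Berry–Esseen theorem, $|t_a'-t_a|\ge c/\sqrt r$ with probability at least $7/8$. By (a) and (11), the actual prediction error at $i$ is then at least $cc_0/\sqrt r$ with probability at least $1/8$. Sum the squared errors over the $Nr(\ell+1)\ge Nr\lambda$ windmill nodes and divide by $n$. ∎

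To verify (c), we use independent variables $\zeta_a$ with density $q(z)=\frac32(1-|z|)_+^2$. The derivative of $\sqrt q$ has squared $L^2$ norm three, so
$$\int\big(\sqrt{q(z-u)}-\sqrt{q(z+u)}\big)^2dz\le12u^2.\tag{12}$$
The left side is a squared Hellinger distance $\mathsf H^2$. Recall that $\mathsf H^2$ is subadditive over products and that total variation is at most $\mathsf H$.

### E.5 The term $\tau^{(2\alpha+d)/(2\alpha+2d)}$

Let all training and test signs be independent and uniform. Take $\gamma_a=h^\alpha\zeta_a$, independently of $\sigma$, and
$$D=\lfloor c_1\tau^{-1/(2\alpha+2d)}\rfloor.$$
Then
$$\frac{rh^{2\alpha}}N\ge\frac{16^{-2\alpha}}{4\tau D^{2\alpha+2d}},$$
which exceeds any prescribed constant if $c_1$ is small enough. We choose $\tau_0$ afterwards so that $D\ge1$.

Chebyshev's inequality gives $\mathbb P(E^c)\le2N/(rh^2)\le1/8$, which is (a). Condition (b) is immediate. For (c), condition on $(\xi,\xi')$, whose law does not depend on $\sigma$. By (12), the two laws of $(\xi,w,\xi')$ satisfy
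$$\mathsf H^2\le12h^{-2\alpha}\sum_a\mathbb Et_a^2=\frac N{12rh^{2\alpha}}\le\frac1{16}.$$
Lemma 9 gives the lower bound $cN\tau\asymp\tau^{(2\alpha+d)/(2\alpha+2d)}$ for all estimators.

Sections E.1, E.3 and E.5 each use one fixed feature law. Together they prove the lower bound in Theorem 2, including when $\mu$ is known. ∎

### E.6 The term $\tau^{\kappa_0}/\log n$ for local estimators

We now place a prior on $\mu$. At each core node, draw an independent uniform sign $s_j$.

- If $s_j=1$, the law of $\xi_j$ is uniform, so $\xi_j$ and $\xi_j'$ are independent.
- If $s_j=-1$, the law of $\xi_j$ is a point mass at a uniformly chosen sign, so $\xi_j'=\xi_j$.

Draw $\sigma$ and the $\zeta_a$ independently of these choices. With sums running over core $a$, set
$$\gamma_a=-\frac\sigma{6r}\sum_{j:\,s_j=-1}\xi_j+\frac{2\zeta_a}{\sqrt r}.$$
The signs in this sum are part of $\mu$. Hence $(\mu,\theta,\varphi)$ is determined before the features are drawn, and this is a valid prior on the model. It gives
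$$w_a=\frac\sigma{12r}\sum_js_j\xi_j+\frac{2\zeta_a}{\sqrt r}.\tag{13}$$
Under the joint law, the triples $(s_j,\xi_j,\xi_j')$ are i.i.d. and independent of $\sigma$. Also $s_j$ is independent of $\xi_j$. Condition (b) holds with variance one.

We check (c). Given $\sigma$, different windmills are independent. Replacing every $s_j$ by $-s_j$ in (13) shows that the joint law of a windmill's training signs and its value $w_a$ does not depend on $\sigma$. All windmills other than $a$ can therefore be dropped from $O_a$ without changing the total variation distance.

In windmill $a$, reveal the $s_j$ as well, which can only increase that distance. By (12) and (13),
$$\mathsf H^2\le12\,\mathbb E\Big(\frac1{24\sqrt r}\sum_js_j\xi_j\Big)^2=\frac1{48}.$$
This proves (c) for local estimators, however large $N$ is.

Finally, choose
$$D=\big\lfloor c_2\{\tau\log(1/\tau)\}^{-1/(2\alpha+d)}\big\rfloor.$$
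For small $c_2$, and then small $\tau_0$, we have $D\ge1$, $N\le1/\tau$ and $rh^{2\alpha}\ge16\log(1/\tau)\ge16$. In particular, $2/\sqrt r\le h^\alpha/2$. So $|\gamma_a|>h^\alpha$ forces
$$\Big|\frac1r\sum_j\xi_j\mathbb 1\{s_j=-1\}\Big|>3h^\alpha.$$
Hoeffding's inequality, applied to this average and to $\bar\xi_a$ and $\bar\xi_a'$, gives
$$\mathbb P(E^c)\le6Ne^{-rh^{2\alpha}/2}\le6\tau^7\le1/8.$$
Thus (a) holds. By Lemma 9,
$$\mathfrak R_{\rm loc}\gtrsim N\tau\asymp\tau^{\kappa_0}\{\log(1/\tau)\}^{-d/(2\alpha+d)}\gtrsim\frac{\tau^{\kappa_0}}{\log n}.$$
With Section E.1, this proves the lower bound in Theorem 1. ∎
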